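# THE PRICE OF LINEAR TIME FOR GLOBALLY OPTIMAL TRAJECTORIES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Tsitsiklis solved the standard $2m$-neighbor discretization of an isotropic trajectory optimization problem in $\mathbb R^m$ in time $O(n\log n)$, on a grid with $n$ points and step $h$. For costs of bounded range, he reached time $O(n)$ with a second discretization, which has $3^m-1$ neighbors and can be processed in buckets of width $h/\sqrt m$ (he treats $m=2,3$). We determine how far these results can be improved, for every $m\ge2$.

A monotone consistent discretization that admits buckets needs at least $3m-1$ neighbors. For centrally symmetric stencils, the minimum is exactly $4m-2$. If the neighbors are chosen among the $3^m-1$ adjacent points and the least running cost is 1, the largest possible width is exactly $h/\sqrt2$ in every dimension, and $O(m)$ neighbors suffice to attain it. Finally, serial linear time does not require buckets. For fixed $m$, on a grid contained in a box of $n$ points, the standard discretization can be solved exactly with $O(n)$ arithmetic operations, comparisons and square roots, for arbitrary positive costs.

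## I. INTRODUCTION

A vehicle has to leave a bounded region $G\subset\mathbb R^m$. It pays $g(x)>0$ per unit of distance traveled near $x$, and a charge $f$ at the point of exit. The least total cost $V^*$ satisfies $\|\nabla V^*\|=g$ in the viscosity sense. We are concerned with the effort needed to solve a discrete version of this equation.

Tsitsiklis [T] gave two algorithms for this task. The first solves the standard upwind equations by producing the unknowns in increasing order, in time $O(n\log n)$. The second sorts the unknowns only into buckets. It runs in time $O(n+L/h)$ when $g\ge1$ and the solution is bounded by $L$, and the points of one bucket can be treated in parallel.

Buckets require what [T] calls *Property P*: each value must exceed the values on which it depends by at least the bucket width. The standard equations lack this property. The replacement in [T] uses 8 neighbors and width $h/\sqrt2$ in the plane, and 26 neighbors and width $h/\sqrt3$ in space. In dimension $m$, the same construction has $3^m-1$ neighbors and width $h/\sqrt m$.

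Linear time is thus obtained at the price of an exponentially large stencil, a width that shrinks with the dimension, and a restriction on the costs. We ask how cheaply Property P can be obtained, and whether linear time requires it.

### Related research

The first algorithm of [T] was also found by Sethian [S], and is known as the fast marching method. Sufficient conditions for Property P in larger classes of problems are given in [V, AM, GV]. Potter and Cameron [PC] study the gap between a value and its predecessors on particular stencils. These include the 18-point stencil in three dimensions, which can be triangulated so as to give width $h/\sqrt2$. Small triangulated stencils for anisotropic problems in the plane are studied in [M]. These works analyze prescribed forms of update. We optimize over all monotone updates, and let the dimension grow.

Buckets can be applied to the standard equations if an additional error is accepted [YBS, RS]. The recent account of linear time methods in [MM, Remark 1.14] lists both options: a scheme with Property P, or an inexact solution. For shortest paths on arbitrary sparse directed graphs, the $n\log n$ bound was lowered, to a bound that is still superlinear, in [DMMSY]. That line of work has been extended to shortest hyperpaths [H]. We know of no earlier exact linear time algorithm for the standard equations with general costs.

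Our algorithm derives from the shortest path algorithm of Henzinger, Klein, Rao and Subramanian [HKRS] for planar and other separable graphs. The idea of working for a limited time in each of a nested family of regions is theirs, and so is the charging argument behind Lemmas 5.2 and 5.3. We add two things. The argument survives when additive arc lengths are replaced by nonlinear updates involving several neighbors. Also, on a grid, a tree of fixed degree with two recursive calls per node is enough, so that no heaps are needed.

### Summary of the paper

Section II defines the class of discretizations that we consider.

Section III gives lower bounds on the number of neighbors, and an upper bound on the bucket width.

Section IV constructs matching examples. The main one has width $h/\sqrt2$ and uses $O(m)$ of the adjacent grid points.

Section V solves the standard equations in linear time.

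Section VI discusses the limitations of the results. The Appendix treats the evaluation and the convergence of the new discretization.

## II. PROBLEM FORMULATION AND UPDATE RULES

Throughout, $m\ge2$ and $\|\cdot\|$ is the Euclidean norm. A *stencil* is a finite set $W\subset\mathbb Z^m\setminus\{0\}$. It is *symmetric* if $W=-W$. A *rule* on $W$ is a function $T:\mathbb R^W\to\mathbb R$ that is nondecreasing in each argument. We extend it to arguments equal to $+\infty$ by taking monotone limits.

Let $S$ and $B$ be disjoint finite subsets of $h\mathbb Z^m$, with $x+hw\in S\cup B$ whenever $x\in S$ and $w\in W$. Given $g:S\to(0,\infty)$ and $f:B\to[0,\infty)$, the discretized equations are

$$V(x)=hg(x)\,T\left(\Big(\frac{V(x+hw)}{hg(x)}\Big)_{w\in W}\right),\qquad x\in S,\tag{2.1}$$

$$V(x)=f(x),\qquad x\in B.\tag{2.2}$$

For $p\in\mathbb R^m$, let $a^p\in\mathbb R^W$ have components $a^p_w=-\langle p,w\rangle$. These are the values of a linear function that vanishes at the origin.

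**Definition 2.1:** (a) A rule is *consistent* if, for every $p$, the number $T(a^p)$ has the same sign (positive, zero or negative) as $1-\|p\|$.

(b) A rule has *margin* $\delta\ge0$ if, for every $a$, increasing any of the arguments that satisfy $a_w>T(a)-\delta$ leaves $T(a)$ unchanged.

Part (b) extends to infinite arguments, by truncating them and passing to the limit. A rule with margin $\delta$ also has every smaller margin.

A positive margin is Property P, stated without reference to the form of the rule. If $g\ge1$, it allows the bucket algorithm of [T, Section 5] to run with width $\delta h$: the values below $k\delta h$ determine the values below $(k+1)\delta h$. The two rules of that section are consistent and have margins $1/\sqrt2$ and $1/\sqrt3$.

The *standard rule* has $W=\{\pm e_1,\dots,\pm e_m\}$. With $c_i=\min\{a_{e_i},a_{-e_i}\}$, it is

$$T_0(a)=\min_\theta\Big[\|\theta\|+\sum_{i=1}^m\theta_ic_i\Big],\tag{2.3}$$

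where $\theta$ ranges over probability vectors. For this rule, Eqs. (2.1)–(2.2) are Eqs. (2.3)–(2.4) of [T], and have exactly one finite solution. The next lemma is well known; its formula is that of [RT].

**Lemma 2.1:** The value $T_0(a)$ is the unique $t$ with $\sum_i\max\{t-c_i,0\}^2=1$. The rule $T_0$ is consistent and has margin 0.

**Proof:** For this $t$, the Cauchy–Schwarz inequality gives $\sum_i\theta_i(t-c_i)\le\|\theta\|$. Equality holds when $\theta_i$ is proportional to $\max\{t-c_i,0\}$. This proves the formula. Consistency follows by setting $c_i=-|p_i|$. Increasing arguments that exceed $t$ changes no term of the sum. **Q.E.D.**

## III. LOWER BOUNDS FOR BUCKET METHODS

The bounds of this section all come from one fact: the neighbors that a rule may use must determine the gradient.

**Lemma 3.1:** Let $T$ be consistent with margin $\delta>0$. For every unit vector $p$, the set $W_p=\{w\in W\mid\langle p,w\rangle\ge\delta\}$ spans $\mathbb R^m$.

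**Proof:** Suppose that $q\ne0$ is orthogonal to $W_p$. Replacing $q$ by $-q$ if necessary, we have $\langle p,q\rangle\ge0$. Let $p'=p+tq$, with $t>0$. Then $\|p'\|>1$, so

$$T(a^{p'})<0=T(a^p).$$

The vectors $a^p$ and $a^{p'}$ agree on $W_p$. If $t$ is small, their other components all exceed $-\delta$. Their componentwise maximum $c$ is therefore obtained from either vector by increases of the kind allowed in Definition 2.1(b). Hence $T(c)$ equals both $T(a^p)$ and $T(a^{p'})$, a contradiction. **Q.E.D.**

**Theorem 3.1:** Suppose that $W$ carries a consistent rule with margin $\delta>0$.

(a) We have $|W|\ge3m-1$.

(b) If $W$ is symmetric, then $|W|\ge4m-2$.

(c) If $W\subset\{-1,0,1\}^m$, then $\delta\le1/\sqrt2$.

**Proof:** By Lemma 3.1, $W$ contains $m-1$ linearly independent vectors. Let $p$ be a unit vector orthogonal to them. The sets $W_p$ and $W_{-p}$ are disjoint, contain none of these vectors, and have at least $m$ elements each. This proves (a). In the symmetric case, the negatives of the $m-1$ vectors are further elements of $W$, which proves (b).

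For (c), take $p=(e_1+e_2)/\sqrt2$. If $\delta>1/\sqrt2$, every $w\in W_p$ has $w_1=w_2=1$. Then $W_p$ is orthogonal to $e_1-e_2$, contrary to Lemma 3.1. **Q.E.D.**

In particular, no consistent rule on the standard $2m$ neighbors has Property P. Since the theorem concerns a single update, it applies at every grid point even when the stencil and the rule vary from point to point.

## IV. A DISCRETIZATION WITH OPTIMAL BUCKET WIDTH

We first reduce the construction of a rule to a geometric condition. For $\delta>0$, call $W$ *$\delta$-complete* if, for every orthonormal pair $p,q$, some $w\in W$ satisfies

$$\langle p,w\rangle\ge\delta,\qquad\langle q,w\rangle\ge0.\tag{4.1}$$

We do not triangulate the stencil. Instead we use a max–min formula, in the spirit of the game representations of [ES]:

$$T(a)=\max_{\|u\|\le1}\ \min_{w\in W}\big[a_w+\max\{\delta,\langle u,w\rangle\}\big].\tag{4.2}$$

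**Lemma 4.1:** If $W$ is $\delta$-complete, then Eq. (4.2) defines a consistent rule with margin $\delta$.

**Proof:** Monotonicity is clear. For each $u$, the minimum is attained at some $w$ with $a_w+\delta\le T(a)$. Increasing the arguments above $T(a)-\delta$ therefore changes none of the minima. This proves the margin.

Let $p$ be a unit vector and consider $a^{\lambda p}$, where $\lambda\ge0$. Write $s_w=\langle p,w\rangle$. If $\lambda\le1$, the choice $u=p$ gives

$$T(a^{\lambda p})\ge\min_w\big[\max\{\delta,s_w\}-\lambda s_w\big]\ge(1-\lambda)\delta.$$

Now let $\lambda\ge1$. Any $u$ in the unit ball can be written as $\alpha p-\beta q$, with $\alpha\le1$, $\beta\ge0$, and $q$ a unit vector orthogonal to $p$. For $w$ as in Eq. (4.1), we have $\max\{\delta,\langle u,w\rangle\}\le s_w$. The corresponding term of Eq. (4.2) is at most $(1-\lambda)s_w\le(1-\lambda)\delta$. Thus $T(a^{\lambda p})\le(1-\lambda)\delta$. The two inequalities give consistency. **Q.E.D.**

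Let $\gamma=1/\sqrt2$. We will show that, for each pair $p,q$, a fixed fraction of $\{-1,0,1\}^m$ satisfies Eq. (4.1) with $\delta=\gamma$. Since the fraction must not depend on $m$, we begin with an infinite-dimensional statement.

Consider square summable sequences indexed by $i=-1,0,1,2,\dots$. Call the coordinates $-1$ and $0$ *free*, and the others *discrete*. A sequence is *allowed* if it has finite support and its discrete coordinates belong to $\{-1,0,1\}$. An orthonormal pair $p,q$ is *exceptional* if a permutation of the discrete coordinates, together with changes of their signs, turns it into

$$p=\gamma(e_1+e_2),\qquad q=\gamma(e_1-e_2).$$

**Lemma 4.2:** If an orthonormal pair $p,q$ is not exceptional, there is an allowed $w$ with $\langle p,w\rangle>\gamma$ and $\langle q,w\rangle>0$.

**Proof:** By changing signs, we can assume that $p_i\ge0$ for $i\ge1$. Let $M=\max_{i\ge1}p_i$.

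*Case 1: $M=0$.* Choose a signed coordinate vector $v$ with $\langle q,v\rangle>0$. Then $v+tp$ is allowed, and it has both properties for large $t$.

*Case 2: $M>\gamma$, or two discrete coordinates of $p$ equal $\gamma$.* Let $I=\{i\ge1\mid p_i=M\}$. Let $\mathcal W$ consist of the allowed $w$ such that:

- $w_i=1$ for $i\in I$;
- $w_i\in\{0,1\}$ whenever $i\ge1$ and $0<p_i<M$;
- $p_{-1}w_{-1}+p_0w_0\ge0$.

Every $w\in\mathcal W$ has $\langle p,w\rangle\ge|I|M>\gamma$. Suppose that $\langle q,w\rangle\le0$ on $\mathcal W$, and hence on its closed convex hull. For each $i\notin I$, that hull contains $p/M\pm\epsilon e_i$ for some $\epsilon>0$. Since $\langle q,p\rangle=0$, we get $q_i=0$. Thus $q$ is supported on $I$ and is orthogonal to $p$. This forces $|I|=2$ and makes the pair exceptional, a contradiction.

*Case 3: $0<M\le\gamma$, and at most one discrete coordinate of $p$ equals $\gamma$.* Let $\mu$ be the largest discrete coordinate of $p$ that is smaller than $\gamma$. Put

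$$y=\frac{p+\epsilon q}{\max_{i\ge1}|p_i+\epsilon q_i|}.$$

As $\epsilon\downarrow0$, the number $\langle p,y\rangle$ tends to $1/M\ge2\gamma$. For small $\epsilon>0$, we therefore have

$$\langle p,y\rangle>\gamma+\mu,\qquad\langle q,y\rangle>0,$$

and $y_i=1$ at any discrete coordinate with $p_i=\gamma$. These properties persist if we set all sufficiently late coordinates of $y$ to zero.

We now round $y$. While two discrete coordinates are not integers, move them along a line that keeps $\langle p,y\rangle$ fixed, in a direction that does not decrease $\langle q,y\rangle$. Stop when one of them becomes an integer. Eventually at most one noninteger discrete coordinate remains. Round it to an adjacent integer, again without decreasing $\langle q,y\rangle$. Only this last step affects $\langle p,y\rangle$, and it lowers it by at most $\mu$. The discrete coordinates stay in $[-1,1]$ throughout, so the result is the required $w$. **Q.E.D.**

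**Lemma 4.3:** There is an absolute constant $c>0$ with the following property. For every $m\ge2$ and every orthonormal pair $p,q\in\mathbb R^m$, a uniformly distributed $w\in\{-1,0,1\}^m$ satisfies

$$\Pr\big(\langle p,w\rangle\ge\gamma,\ \langle q,w\rangle\ge0\big)\ge c.\tag{4.3}$$

**Proof:** Suppose that the probability tends to zero along a sequence of pairs $p^k,q^k$, of arbitrary dimensions. Extend the vectors by zeros, and let $z_i^k=(p_i^k,q_i^k)^\top\in\mathbb R^2$ for $i\ge1$. Then $\sum_iz_i^k(z_i^k)^\top$ is the identity matrix $I_2$. Order the coordinates so that $\|z_i^k\|$ is nonincreasing in $i$. This gives $\|z_i^k\|^2\le2/i$.

After passing to a subsequence, $z_i^k\to z_i$ for every $i$. The matrix $I_2-\sum_{i\ge1}z_iz_i^\top$ is positive semidefinite, so it can be written as $z_{-1}z_{-1}^\top+z_0z_0^\top$. The two components of $(z_i)_{i\ge-1}$ form an orthonormal pair of sequences, which we call the limit pair.

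Let $w_1,w_2,\dots$ be independent and uniform on $\{-1,0,1\}$. We claim that $Z^k=\sum_{i\ge1}w_iz_i^k$ converges in distribution to

$$Z=\eta_{-1}z_{-1}+\eta_0z_0+\sum_{i\ge1}w_iz_i,$$

where $\eta_{-1},\eta_0$ are further independent normal variables, with mean 0 and variance $2/3$. The characteristic function of $Z^k$ at $\xi$ is $\prod_i\psi(\langle\xi,z_i^k\rangle)$, where $\psi(s)=(1+2\cos s)/3$ and $\log\psi(s)=-s^2/3+O(s^4)$. For fixed $\xi$ and large $K$, the factors with $i>K$ have product

$$\exp\Big(-\frac13\Big[\|\xi\|^2-\sum_{i=1}^K\langle\xi,z_i^k\rangle^2\Big]+O(1/K)\Big),$$

uniformly in $k$. Letting $k\to\infty$ and then $K\to\infty$ proves the claim.

*The limit pair is not exceptional.* Take $w^*$ from Lemma 4.2. For $K$ beyond the support of $w^*$, there is a positive probability that $w_i=w_i^*$ for $1\le i\le K$ and that $\eta_{-1},\eta_0$ lie in given neighborhoods of $w^*_{-1},w^*_0$. The sum over $i>K$ is independent of this event, and its variance tends to zero as $K$ grows. Hence $Z$ belongs to the open set $(\gamma,\infty)\times(0,\infty)$ with positive probability. By convergence in distribution, the corresponding probabilities for $Z^k$ have a positive lower limit. This is a contradiction.

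*The limit pair is exceptional.* Here we work with the pairs $p^k,q^k$ themselves, and drop the index $k$. After a signed permutation of the coordinates,

$$(p_1,p_2,q_1,q_2)\to(\gamma,\gamma,\gamma,-\gamma).$$

Let $X=\sum_{i\ge3}p_iw_i$ and $Y=\sum_{i\ge3}q_iw_i$. Let $s$ and $t$ be the Euclidean norms of their coefficient vectors, so that $s,t\to0$. We have $E[X^2]=2s^2/3$ and $E[X^4]\le3E[X^2]^2$, and likewise for $Y$. The Paley–Zygmund inequality and symmetry give

$$\Pr(X\ge s/2)\ge\frac1{24},\qquad\Pr(Y\ge t/2)\ge\frac1{24}.$$

These bounds also hold when $s$ or $t$ is zero. Let $k$ be large.

If $p_1\ge p_2$, then $p_1\ge\gamma\sqrt{1-s^2}\ge\gamma-s/2$. The event in Eq. (4.3) then occurs whenever

$$w_1=1,\quad w_2=0,\quad X\ge s/2,\quad|Y|\le1/2.$$

If $p_1<p_2$, orthogonality gives $p_2(q_1+q_2)\ge p_1q_1+p_2q_2\ge-st$, and so $q_1+q_2\ge-t/2$. The event then occurs whenever

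$$w_1=w_2=1,\quad Y\ge t/2,\quad|X|\le1/2.$$

In both cases its probability is at least $\frac19\big(\frac1{24}-o(1)\big)$, again a contradiction. **Q.E.D.**

To pass to a small stencil, we use two published facts.

- The intersections of two half-spaces of $\mathbb R^m$ form a family of Vapnik–Chervonenkis dimension $O(m)$ [BEHW].
- For a family of dimension $d$ on a finite probability space, an independent sample of size $O((d/c)\log(2/c))$ meets every member of measure at least $c$, with probability at least $1/2$ [HW, BEHW].

**Theorem 4.1:** There is an absolute constant $C$ such that the following hold for every $m\ge2$.

(a) Some symmetric stencil $W\subset\{-1,0,1\}^m$, with $|W|\le Cm$ and containing all $\pm e_i$, carries a consistent rule with margin $1/\sqrt2$.

(b) Some symmetric stencil $W\subset\mathbb Z^m$ with exactly $4m-2$ elements carries a consistent rule with positive margin.

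**Proof:** (a) By Lemma 4.3 and the two facts above, a random sample of $O(m)$ points of $\{-1,0,1\}^m$ is $\gamma$-complete with probability at least $1/2$. Discard the origin, add the negatives of the sampled points and the vectors $\pm e_i$, and apply Lemma 4.1.

(b) We use $2m-1$ vectors in general position, as in real phase retrieval [BCE]. Choose $u_1,\dots,u_{2m-1}$ so that every $m$ of them are linearly independent. After an invertible linear transformation, $\sum_ju_ju_j^\top$ is the identity. For an orthonormal pair $p,q$, we then have

$$\sum_j\langle p,u_j\rangle\langle q,u_j\rangle=0.$$

At most $2m-2$ terms vanish, so some term is positive. Thus, for $W=\{\pm u_j\}$,

$$\max_{w\in W}\min\{\langle p,w\rangle,\langle q,w\rangle\}>0.$$

By compactness, this quantity is bounded away from zero over all orthonormal pairs. It remains so after a small perturbation that makes the $u_j$ rational. Clear the denominators and apply Lemma 4.1. **Q.E.D.**

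By Theorem 3.1, the margin in part (a) is the largest possible on adjacent grid points, and the number of neighbors is optimal up to a constant factor. The number in part (b) is the exact minimum for symmetric stencils.

## V. A LINEAR TIME ALGORITHM WITHOUT BUCKETS

Theorem 3.1 excludes Property P on the standard stencil. We now show that the standard equations can nevertheless be solved in linear time.

We assume only that the rule has margin 0 and that $W\subset[-\rho,\rho]^m$ for an integer $\rho$. The rule may depend on the grid point. Let $S\cup B$ be contained in a rectangular box of $n$ grid points. In this section, the constants in $O(\cdot)$ depend on $m$ and $\rho$.

### The algorithm

Each point $x$ has a *posted value* $U(x)$, initially $\infty$, and a *label* $\hat V(x)$. On $S$, the label is the right side of Eq. (2.1), evaluated at $U$. It is $f$ on $B$, and $\infty$ on the rest of the box. A point is *active* if $\hat V(x)<U(x)$.

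To *scan* an active point $x$, we set $U(x)=\hat V(x)$ and recompute the labels that depend on $U(x)$. By monotonicity, labels never increase, and $\hat V\le U$ at all times.

Number the grid layers in each coordinate direction from 0. For $j\ge0$, cut the box just before every layer whose number is a positive multiple of $4^j$. The resulting pieces are the *cells of level $j$*. The cells of level 0 are single points. The first level that consists of one cell gives the *root*. The cells form a tree with at most $4^m$ children per node.

The *key* of a cell is the least label of its active points, or $\infty$ if it has none. The algorithm calls the following procedure on the root until the key of the root is $\infty$.

> **Visit$(R)$.** If $R$ has level 0, scan its point. Otherwise, do the following twice: if the key of $R$ is finite, call Visit on a child of $R$ with the least key.

With "once" in place of "twice," this is the Dijkstra-like algorithm of [T], and each scan requires a descent through the whole tree. With "twice," the descent is shared by many scans. Some of those scans are premature and must be repeated. We have to show that there are few of them.

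### Counting the scans

Consider the execution up to the end of any finite number of root calls. All references to later calls are within this finite execution. Our bounds will not depend on its length, so they will also prove termination.

For a call $A$ on a cell $R$, let $s(A)$ and $e(A)$ be the keys of $R$ when $A$ starts and when it ends.

**Lemma 5.1:** (a) If scanning a point with label $t$ lowers another label, the new label is at least $t$.

(b) Suppose that a cell has key $t$ at some moment. As long as only points of that cell are scanned, its key remains at least $t$, and the scanned points have labels at least $t$.

**Proof:** (a) Suppose that the new label is smaller than $t$. Since the margin is 0, raising the newly posted value back to its previous value leaves that label unchanged. Hence the label was not lowered.

(b) This follows from (a), by induction on the scans. **Q.E.D.**

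If $C$ is a call made directly by $A$, then $s(C)$ is the key of the cell of $A$ at that moment. Lemma 5.1(b) therefore gives

$$s(A)\le s(C)\le e(A).\tag{5.1}$$

It also shows that successive calls made directly by $A$ have nondecreasing starting keys.

We say that a call $A$ is *stable* if every later call $A'$ on the same cell has $s(A')\ge s(A)$. We say that $A$ is *undercut* if some later call $A'$ on the same cell has $s(A')<e(A)$. A call that is both stable and undercut is *critical*.

**Lemma 5.2:** Every unstable call takes place within a critical call of higher level.

**Proof:** Root calls are stable, by Lemma 5.1(b). Let $C$ be unstable, with parent call $A$. There is a later call $C'$ on the same cell as $C$ with $s(C')<s(C)$. It cannot have been made by $A$, so its parent $A'$ is a later call on the cell of $A$. By Eq. (5.1),

$$s(A')\le s(C')<s(C)\le e(A).$$

Thus the parent of any unstable call is undercut. The nearest stable ancestor of $C$ is the parent of an unstable call, and is therefore critical. **Q.E.D.**

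A point is a *border point of level $j$* if some point of another cell of level $j$ is within $\rho$ grid steps of it in every coordinate. Let $\beta_j$ be the number of such points. A side of the box with $\ell$ layers is cut fewer than $\ell/4^j$ times, and each cut accounts for at most $2\rho n/\ell$ border points. Hence

$$\beta_j\le2\rho mn\,4^{-j}.\tag{5.2}$$

**Lemma 5.3:** The number of critical calls on a cell $R$ of level $j$ is at most the number of border points of level $j$ in $R$.

**Proof:** Let $A$ be a critical call on $R$. Let $\phi$ be the least starting key of a later call on $R$, and let $A'$ be the first later call with that starting key. Then

$$s(A)\le\phi<e(A).$$

When $A'$ starts, some active $y\in R$ has label $\phi$. Since $e(A)>\phi$, the label of $y$ was lowered to $\phi$ between the end of $A$ and the start of $A'$. By Lemma 5.1(a), this was caused by scanning a point with label at most $\phi$.

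All calls on $R$ in that interval have starting keys above $\phi$. By Lemma 5.1(b), they scan only points with labels above $\phi$. The scanned point was therefore outside $R$, and $y$ is a border point. We assign $A$ to $y$.

It remains to show that a later critical call $D$ on $R$ is not assigned to $y$. We have $s(D)\ge\phi$. If $A'$ came after $D$, the stability of $D$ would give $s(D)=\phi$, contrary to the choice of $A'$. Thus $A'$ starts no later than $D$, and $\hat V(y)\le\phi\le s(D)$ when $D$ starts. But the point assigned to $D$ has its label strictly lowered after $D$, to a value that is at least $s(D)$. That point cannot be $y$. **Q.E.D.**

Successive scans of one point have strictly decreasing labels, so only the last is stable. A call of level $i$ contains at most $2^i$ scans. Lemmas 5.2 and 5.3 now bound the number of scans by

$$n+\sum_{i\ge1}2^i\beta_i\le(2\rho m+1)n.\tag{5.3}$$

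### The remaining work

Every cell other than the root contains a border point of its own level. By Eq. (5.2), the tree has $O(n)$ cells and can be initialized in time $O(n)$.

We store the key of each cell. A call updates the key of its own cell after its scan, or after each of its subcalls, at cost $O(1)$. When scanning $x$ lowers the label of $y$, we also update the keys of the cells that contain $y$ but not $x$, by taking the minimum with the new label. The cells containing $x$ are updated as the calls in progress resume. Thus every key is correct when it is used.

We first count the calls. Let $N_j$ be the number of calls of level $j$. For $j\ge1$, let $E_j$ be the number of these that make only one subcall. Such a call ends with key $\infty$. It is therefore the last call on its cell, or critical, or unstable. Below the root, this gives

$$E_j\le\beta_j+\beta_j+\sum_{i>j}2^{i-j}\beta_i=O(n4^{-j}).$$

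At the root, $E_j\le1$. Summing the identities $N_{j-1}=2N_j-E_j$, we obtain

$$\sum_{j\ge1}N_j\le N_0+\sum_{j\ge1}E_j=O(n).$$

We next count the key updates made during scans. Scanning $x$ causes $O(1)$ such updates at level $j$, and none unless $x$ is a border point of level $j$. At most $\beta_j$ scans of these points are stable. Each unstable one lies within a critical call on a cell that contains a border point of level $j$.

Consider the cells of level $i$ that contain such a point. They lie within $\rho+4^i$ layers of the cuts of level $j$, so together they contain $O(n4^{i-j})$ points. By Lemma 5.3 and Eq. (5.2), they receive $O(n\min\{4^{i-j},4^{-i}\})$ critical calls. The number of scans of border points of level $j$ is thus at most

$$\beta_j+O\Big(n\sum_{i\ge1}2^i\min\{4^{i-j},4^{-i}\}\Big)=O(n2^{-j/2}),$$

as one sees by splitting the sum at $i=j/2$. The total over $j$ is $O(n)$.

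At termination $U=\hat V$, so $U$ solves Eqs. (2.1)–(2.2). By monotonicity, $U$ stays above any given solution throughout the execution. It is therefore the largest solution with values in $\mathbb R\cup\{\infty\}$.

For the standard rule, one finite neighbor makes a label finite. Every point of $S$ is joined to $B$ by steps in the direction $e_1$, so $U$ is finite on $S\cup B$. It is thus the solution sought in [T]. By Lemma 2.1, a label is computed by sorting $m$ numbers and solving at most $m$ quadratic equations. We have proved the following.

**Theorem 5.1:** Fix $m$ and $\rho$, and let $S\cup B$ lie in a box of $n$ grid points.

(a) For rules with margin 0 on a stencil in $[-\rho,\rho]^m$, the algorithm finds the largest solution of Eqs. (2.1)–(2.2). It uses at most $(2\rho m+1)n$ scans, $O(n)$ evaluations of the rules, and $O(n)$ other operations.

(b) For the standard rule and arbitrary positive $g$, it finds the exact solution with at most $(2m+1)n$ scans. It runs in time $O(n)$ if arithmetic operations, comparisons and square roots take unit time.

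**Remarks:**

1. Outside the evaluation of the rule, labels are only copied and compared. The bound involves neither the range of the costs nor an error tolerance.

2. The factor 4 between successive cell sizes can be replaced by any fixed integer $K\ge4$. Equation (5.3) then becomes $(1+4\rho m/(K-2))n$. For every fixed $\epsilon>0$, linear time is therefore possible with at most $(1+\epsilon)n$ scans.

## VI. DISCUSSION

In the model of computation of [T], serial linear time requires neither a new discretization nor a restriction on the costs. Property P remains useful because it allows all the points of a bucket to be processed together, whereas the algorithm of Section V is serial. The price of that property is $\Theta(m)$ neighbors, and the best width on adjacent grid points does not depend on the dimension.

The lower bounds concern monotone rules. For stencils that need not be symmetric, we have located the least number of neighbors only between $3m-1$ and $4m-2$. The stencil of Theorem 4.1(a) is random, and the compactness argument gives no numerical value for $C$. We have made no computational experiments, and do not claim that the algorithm of Section V is faster than a heap on grids of practical size.

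## APPENDIX

We check that the rule of Theorem 4.1(a) can be evaluated by convex optimization, and that it approximates the continuous problem.

**Evaluation.** Number the stencil vectors $w^1,\dots,w^N$ so that the corresponding arguments satisfy $a_1\le\dots\le a_N$. Let

$$\Lambda_j=\max_{\|u\|\le1}\min_{i\le j}\big[a_i+\langle u,w^i\rangle\big]=\min_\theta\Big[\Big\|\sum_{i\le j}\theta_iw^i\Big\|+\sum_{i\le j}\theta_ia_i\Big].$$

Here $\theta$ ranges over probability vectors, and the equality is the minimax theorem.

By Eq. (4.2), $T(a)\le t$ if and only if, for every $u$ in the unit ball, some $i$ satisfies both $a_i+\delta\le t$ and $a_i+\langle u,w^i\rangle\le t$. Consequently,

$$T(a)=\min_j\max\{a_j+\delta,\Lambda_j\}.$$

One update thus reduces to $O(m)$ convex programs, each with $O(m)$ variables.

**Convergence.** Let $G$ be bounded and open. Let $g$ be continuous on $\overline G$, with $1\le g\le K$, and let the exit cost be zero. Let $S$ consist of the grid points at distance more than $h\sqrt m$ from the complement of $G$, and let $B$ consist of their remaining neighbors.

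Theorem 5.1 provides a solution $V_h$. It is finite for the same reason as with the standard rule. Extend it by zero to the whole grid. We show, by the method of [BS], that $V_h\to V^*$ uniformly on the grid points of $G$.

Every point of $S$ has a neighbor with a smaller value, so $V_h\ge0$. Since $\pm e_i\in W$, Eq. (4.2) gives

$$V_h(x)\le V_h(x\pm he_i)+Kh$$

on $S$. This also holds off $S$, where $V_h=0$. The multilinear interpolants of the $V_h$ are therefore uniformly Lipschitz. Every sequence $h\to0$ has a subsequence along which they converge uniformly to a function $\bar V$, and $\bar V$ vanishes outside $G$.

Let $\varphi$ be smooth, and let $\bar V-\varphi$ have a strict local maximum at $x\in G$. There are grid points $x_h\to x$ that maximize $V_h-\varphi$ over the grid points of a fixed neighborhood of $x$. The rule is monotone and continuous, and it commutes with the addition of a constant. Therefore

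$$0=T\Big(\Big(\frac{V_h(x_h+hw)-V_h(x_h)}{hg(x_h)}\Big)_w\Big)\le T\Big(\Big(\frac{\varphi(x_h+hw)-\varphi(x_h)}{hg(x_h)}\Big)_w\Big)\longrightarrow T(a^p),$$

where $p=-\nabla\varphi(x)/g(x)$. Consistency gives $\|\nabla\varphi(x)\|\le g(x)$. At a strict local minimum, the same argument gives the reverse inequality.

Thus $\bar V$ is a continuous viscosity solution of $\|\nabla\bar V\|=g$ in $G$ that vanishes on $\partial G$. For continuous positive $g$ there is at most one such function [I], and $V^*$ is one. Every subsequential limit is therefore $V^*$, which proves the convergence.
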